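# ON BIAS AND EFFICIENCY IN DENSITY ESTIMATION FOR DIFFERENTIABLE STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

A differentiable stationary process with bounded marginal density $f$ is observed on $(0,T)$. Its derivative is assumed to be Hölder of order $H\in(0,1]$ in an exponential moment sense, and its dependence index function to be at most $B\log(1/\gamma)$ plus a constant. It is shown that $f$ is then necessarily Hölder of every order below $\rho=H/(1+H)$. Over such processes with $f$ in a Hölder ball of order $s\ge0$, and with the remaining constants large enough, the minimax mean square error at a point is asymptotic to $B\log T/(T\max(s,\rho))$. A local version holds near mixing processes with a suitable independent normal component. For these processes kernel estimators are asymptotically normal for all bandwidths tending to zero. So is the unsmoothed local time estimator, although its variance is infinite.

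density estimation \* stationary processes \* dependence index \* minimax risk \* local time

## 1. Introduction

Continuous observation of a stationary process allows very accurate estimation of its marginal density $f$. Castellana and Leadbetter [8] obtained variances of order $1/T$ for a class of processes with irregular paths, and came close to the order $(\log T)/T$ for differentiable normal processes. The first case has been studied extensively (cf. [5]). There a square integrable local time gives an estimator which needs no smoothing [6], and efficient estimators are known for diffusions [15]. In the second case the logarithmic order was established in [3]. Sköld and Hössjer [16] found that a kernel estimator of $f(x)$ with bandwidth $h$ has variance asymptotic to $2p\log(1/h)/T$, where $p$ is the joint density of the process and its derivative at $(x,0)$. Minimax orders for smooth densities are given in [4] (see also [2] for planar diffusions), and asymptotic normality is treated in [7, 8].

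It is remarked in [8] that dependence plays no part in the bias, which is a functional of $f$ alone and is controlled by assuming that $f$ is smooth. We ask whether the 'dependence index function' of [8], introduced to bound the variance, can bound the bias as well. For differentiable processes it can, because it restricts the densities which may occur. If $f$ is bounded, the index grows logarithmically, and the derivative of the process is Hölder of order $H$ in the sense of Section 2, then $f$ has smoothness $\rho=H/(1+H)$ up to a logarithmic factor.

This leads to an exact solution of the estimation problem in the differentiable case. The rate $(\log T)/T$ is attainable with no smoothness assumption on $f$. The best constant depends on the larger of the assumed smoothness and $\rho$. No estimator removes the logarithm, even locally near a mixing process with a normal component, and for analytic densities a factor $\log\log T$ remains. As far as we know, the automatic smoothness, the minimax constants and the limit theorem for local time below are new.

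Two ideas come from other subjects. The division by the velocity in Section 3 is a probabilistic form of the 'velocity averaging' of kinetic theory [12]. A logarithmic rate whose constant is inversely proportional to the smoothness also occurs in Wicksell's problem [13], which suggested the form of the answer here.

Section 2 contains the assumptions and two lemmas on normal components. Bias is treated in Section 3, minimax risk in Section 4, and asymptotic normality in Section 5. Normal components are needed for the lower and local bounds and for the limit theorem, but not for Section 3 or Theorem 4.1.

## 2. Notation and preliminary results

Throughout, $\{X_t;\ -\infty<t<\infty\}$ is strictly stationary with continuously differentiable paths, and $V_t=X_t'$. The density of $X_0$ is $f$ and that of $(X_0,X_t)$ is $f_t$, $t\ne0$. Suprema of densities are essential suprema, and $C,c$ denote positive constants which may change from line to line. The dependence index function of [8], with its upper limit taken to infinity, is

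$$\beta(\gamma)=\sup_{y,z}\int_\gamma^\infty|f_t(y,z)-f(y)f(z)|\,dt.\tag{2.1}$$

Write $\|f\|_0=\sup|f|$. For $s>0$, with $j$ the largest integer less than $s$, write

$$\|f\|_s=\max_{i\le j}\sup|f^{(i)}|+\sup_{y\ne z}\frac{|f^{(j)}(y)-f^{(j)}(z)|}{|y-z|^{s-j}}.$$

Fix $0<H\le1$ and $s\ge0$, and put

$$\rho=H/(1+H),\qquad \sigma=\max(s,\rho).$$

Let $\mathcal C_s(B,L)$ be the class of (laws of) processes satisfying

(i) $\beta(\gamma)\le B\log(1/\gamma)+L$ for $0<\gamma\le1$,

(ii) $E\exp\{|V_t-V_0|/(Lt^H)\}\le2$ for $0<t\le1$,

(iii) $\|f\|_s\le L$.

Condition (i) is the behaviour found in [8] for differentiable normal processes with integrable covariance. When $s=0$, condition (iii) asks only that $f$ be bounded.

The smoothed estimators are

$$\hat f_T(x)=T^{-1}\int_0^T\delta_T(x-X_t)\,dt.$$

When $\delta_T(u)=k_h(u)\equiv k(u/h)/h$ we write $\hat f_{T,h}$. Splitting the covariance integral at lag $\gamma$, as in the proof of [8, Theorem 5.4], gives

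$$T\operatorname{Var}\hat f_T(x)\le2\gamma\operatorname{Var}\delta_T(x-X_0)+2\Big(\int|\delta_T|\Big)^2\beta(\gamma).\tag{2.2}$$

**Definition 2.1.** The process $X$ has a *normal component of order $H$* if $X=Y+Z$, where $Y$ and $Z$ are independent stationary processes with continuously differentiable paths, and the following hold.

(a) $Y$ satisfies (ii) for some $L$, and its strong mixing function $\alpha(t)$ is integrable on $(0,\infty)$. ($Y$ may be constant.)

(b) $Z$ is normal with zero mean, and its covariance vanishes for $|t|\ge m$, for some integer $m\ge1$. Its spectral density lies between positive multiples of $(1+|\lambda|)^{-\nu}$, where $\nu=3+2H$ if $H<1$, and $\nu>5$ if $H=1$.

For such a process let $n$, $n_t$, $n_*$ be the densities of $Z_0$, $(Z_0,Z_t)$, $(Z_0,Z_0')$, and let $r$ be the correlation function of $Z$. The joint density of $(X_0,V_0)$ at $(x,0)$ is

$$p=E\,n_*(x-Y_0,-Y_0')>0.$$

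From (b), $E(Z_t'-Z_0')^2\le C|t|^{2H}$ and

$$\operatorname{Var}(Z_t\mid Z_0)\ge c\min(t^2,1),\qquad f_t\le C/\min(|t|,1).\tag{2.3}$$

Also $f(y)=E\,n(y-Y_0)$ has bounded derivatives of all orders. For $t\ge m$, the difference $f_t(y,z)-f(y)f(z)$ is the covariance of $n(y-Y_0)$ and $n(z-Y_t)$, and so is at most $C\alpha(t)$ in modulus. Hence, for every $s$, $X$ belongs to $\mathcal C_s(B,L)$ for suitable $B,L$.

**Example.** A covariance satisfying (b) is obtained by multiplying the Fourier transform of $(1+|\lambda|)^{-\nu}$ by a nonzero, smooth, positive definite function of compact support. Now let $X$ be any stationary normal process with integrable strong mixing function and spectral density between positive multiples of $(1+|\lambda|)^{-\nu}$. Scale $Z$ so that its spectral density is at most half that of $X$, and let $Y$ carry the rest.

Linear functionals of $Y$ separated in time by at least $m$ have the same covariance as the corresponding functionals of $X$, and at least half the variance. For normal processes the strong mixing function and the maximal linear correlation agree within a factor $2\pi$ [14]. Thus (a) holds, and $X$ has a normal component. For instance, the position of a damped linear oscillator driven by white noise has $\nu=4$, $H=\frac12$, $\rho=\frac13$.

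In the next two lemmas $X$ has a normal component of order $H$, $k$ is a bounded probability density, and $0<h\le\frac12$. If $W$ is normal with standard deviation $d$ and any mean, then

$$E\,k_h(W)\le C/(h+d).\tag{2.4}$$

The first lemma is a conditional form of the calculation in [16].

**Lemma 2.2.** *For $0\le h'\le h$ let*

$$G(t)=\iint k(u)k(v)\,n_t(x-h'u-Y_0,\ x-hv-Y_t)\,du\,dv,$$

*so that $G(t)=E[k_{h'}(x-X_0)k_h(x-X_t)\mid Y]$ when $h'>0$. Then $G(t)\le C/(h+\min(|t|,1))$. For each $a>0$,*

$$\frac1{\log(1/h)}\int_0^aG(\pm t)\,dt\to n_*(x-Y_0,-Y_0')\quad\text{as }h\to0,$$

*boundedly, for every path of $Y$, and uniformly in $h'$.*

**Proof.** The bound follows from (2.3) and (2.4) on conditioning on $Z_0$. Next, $|t|n_t(y,z)$ is the density of $(Z_0,(Z_t-Z_0)/t)$ at $(y,(z-y)/t)$, and this density converges uniformly to $n_*$ as $t\to0$. By dominated convergence, $|t|G(t)\to n_*(x-Y_0,-Y_0')$ when $t\to0$ and $h/|t|\to0$. For each fixed $N$, the ranges $|t|\le Nh$ and $1/N\le|t|\le a$ contribute $O(1)$ to the integral. The result follows on letting $h\to0$ and then $N\to\infty$. □

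**Lemma 2.3.** *Fix $R$, let $J$ be an interval in $[-R,R]$, and put $S=\int_Jk_h(x-X_t)\,dt$. Then, for all values of the conditioning variables,*

$$E[S\mid Y,Z_0]\le C\log(1/h),\qquad E[S^2\mid Y,Z_0]\le Ch^{-\rho}.$$

*If $J\subset[0,R]$, then also $E[S^3\mid Y]\le Ch^{-\rho}$.*

**Proof.** The first bound is immediate from (2.3) and (2.4). For the second we show that

$$\operatorname{Var}(Z_{va}\mid Z_0,Z_a)\ge c\,v^2(1-v)^2|a|^{2+2H},\qquad |v|\le1,\ 0<|a|\le R,\tag{2.5}$$

by a test function argument familiar from local nondeterminism (cf. [10]). Let $\phi$ be smooth, with compact support and $\phi(0)=\phi(a)=0$. For any $c_0,c_1$,

$$\phi(va)=\frac1{2\pi}\int\hat\phi(\lambda)(e^{i\lambda va}-c_0-c_1e^{i\lambda a})\,d\lambda.$$

The Schwarz inequality and (b) therefore give

$$\phi(va)^2\le C\operatorname{Var}(Z_{va}\mid Z_0,Z_a)\int|\hat\phi(\lambda)|^2(1+|\lambda|)^\nu\,d\lambda.$$

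If $H<1$, take $\phi(t)=\phi_0(t/a)$, where $\phi_0(v)=v(1-v)$ on $[-1,1]$. The integral is then at most $C|a|^{1-\nu}=C|a|^{-2-2H}$. If $H=1$, take $\phi(t)=t(a-t)\phi_1(t)$, where $\phi_1=1$ on $[-R,R]$. The integral is then bounded and $\phi(va)=a^2v(1-v)$. In both cases (2.5) follows.

Write $S^2$ as twice an integral over pairs of times $a$ and $va$, $|v|\le1$. Applying (2.4) first to $Z_{va}$ given $(Z_0,Z_a)$, and then to $Z_a$ given $Z_0$, we obtain

$$\begin{aligned}E[S^2\mid Y,Z_0]&\le C\int_0^R\int_{-1}^1\frac{a\,dv\,da}{(h+a)(h+|v(1-v)|a^{1+H})}\\&\le C\int_0^\infty a^{-1-H}\log(1+a^{1+H}/h)\,da=Ch^{-\rho}.\end{aligned}$$

Finally $S^3=\int_Jk_h(x-X_t)S^2\,dt$. The last assertion follows by conditioning on $Z_t$ and using the second bound with the time origin moved to $t$. □

## 3. Bias and local time

A function of the path which has integral zero in the space variable is almost a time derivative, except where the path moves slowly. The dependence index shows that slow passages are rare. The following lemma makes this precise. Write

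$$\omega(w)=w^\rho(1+|\log w|)^5.$$

**Lemma 3.1.** *Let $X\in\mathcal C_0(B,L)$. Let $\phi$ be continuous and vanish outside an interval $I$ of length $w$, with $|\phi|\le1/w$ and $\int\phi=0$. Then for $T\ge1$,*

$$E\Big|T^{-1}\int_0^T\phi(X_t)\,dt\Big|\le C\omega(w),$$

*where $C$ depends only on $B,L,H$.*

**Proof.** The left side is at most $L$, so we may assume that $\ell\equiv\log(1/w)\ge1$. Put $\tau=w^{1/(1+H)}$ and $\eta=\tau^H=w^\rho$, so that $\tau\eta=w$ and $w\le\tau\le\eta$. Define

$$\Phi(y)=\int_{-\infty}^y\phi,\qquad u(v)=\frac v{\eta^2+v^2},\qquad U_t=\frac1\tau\int_0^\tau u(V_{t-a})\,da.$$

Then $|\Phi|\le1$, $\Phi$ vanishes outside $I$, and $U_t'=(u(V_t)-u(V_{t-\tau}))/\tau$. Differentiating $\Phi(X_t)U_t$ gives

$$\int_0^T\phi(X_t)\,dt=\big[\Phi(X_t)U_t\big]_0^T+\int_0^T\{\phi(X_t)(1-V_tU_t)-\Phi(X_t)U_t'\}\,dt.\tag{3.1}$$

Since $|u|\le1/(2\eta)$, the first term on the right has mean modulus at most $Lw/\eta\le L\eta$. By stationarity it remains to bound the last integrand at $t=0$.

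For $0\le a\le\tau$ let $\kappa_a=1+|V_{-a}-V_0|/\eta$. We have $|u'(v)|\le2(\eta+|v|)^{-2}$, and $\eta+|V_0|\le\kappa_a(\eta+|v|)$ for $v$ between $V_0$ and $V_{-a}$. Hence

$$|u(V_{-a})-u(V_0)|\le\frac{2\kappa_a^3\eta}{(\eta+|V_0|)^2},\qquad |1-V_0u(V_{-a})|\le\frac{4\kappa_a^3\eta}{\eta+|V_0|}.$$

With $W=1_I(X_0)\,\eta/(\eta+|V_0|)\le1$, the mean modulus of the integrand is thus at most $6w^{-1}\sup_aE[\kappa_a^3W]$. By (ii), $E\kappa_a^6\le C$ and $P(\kappa_a>1+4L\ell)\le2w^4$, so that

$$E[\kappa_a^3W]\le C\ell^3EW+Cw^2.\tag{3.2}$$

To bound $EW$, note that by (ii) and Jensen's inequality

$$\int_0^\tau|V_t-V_0|\,dt\le2L\ell w$$

outside an event of probability at most $2w^2$. When this inequality holds, $|X_t-X_0|\le(1+2L\ell)w$ for $0\le t\le w/(\eta+|V_0|)$. Therefore

$$\tau W\le\int_0^\tau1_I(X_0)1_{I'}(X_t)\,dt,$$

where $I'$ is the interval concentric with $I$ of length $(3+4L\ell)w$. Splitting at $t=w$, the mean of the right side is at most

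$$Lw^2+w|I'|(L^2+\beta(w))\le C\ell^2w^2.$$

Thus $EW\le C\ell^2w\eta$. By (3.2) the integrand in (3.1) has mean modulus at most $C\ell^5\eta$, as required. □

**Theorem 3.2.** *Let $X\in\mathcal C_0(B,L)$, $T\ge1$, and let $k$ be a continuous probability density with compact support. For every $x$, $\hat f_{T,h}(x)$ converges in $L_1$ as $h\to0$ to a limit $\hat f_{T,0}(x)$ not depending on $k$, and*

$$E|\hat f_{T,h}(x)-\hat f_{T,0}(x)|\le C\omega(h).$$

*The function $E\hat f_{T,0}(x)$ is a version of $f$, and for this version*

$$|f(x)-f(y)|\le C\omega(|x-y|).\tag{3.3}$$

*The constants depend only on $B,L,H$ and $k$.*

**Proof.** For $h/2\le h'\le h$, Lemma 3.1 applies to a fixed multiple of $k_h(x-\cdot)-k_{h'}(x-\cdot)$. Since $\sum_j\omega(2^{-j}h)\le C\omega(h)$, the convergence and its rate follow. Applying the lemma to the difference of two kernels shows that the limit does not depend on $k$.

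Taking means, $k_h*f$ converges uniformly to $E\hat f_{T,0}$, which is therefore a version of $f$. Finally, apply the lemma to $k_w(x-\cdot)-k_w(y-\cdot)$ with $w=|x-y|$. This gives $|k_w*f(x)-k_w*f(y)|\le C\omega(w)$, and (3.3) follows. □

This version of $f$ is used from now on. Since the convergence is uniform in $x$, $T\hat f_{T,0}$ is the occupation density of the path, and we call $\hat f_{T,0}$ the *local time estimator*. It will be seen below that the exponent $\rho$ cannot be increased. No such claim is made for the power of the logarithm.

## 4. Minimax risk

For a class $\mathcal P$ of laws write

$$\mathcal R_T(\mathcal P)=\inf_{\tilde f}\sup_{Q\in\mathcal P}E_Q(\tilde f-f_Q(x))^2,$$

where the infimum is over all estimators based on $\{X_t;\ 0\le t\le T\}$.

A kernel of high order would lose the factor $(\int|\delta_T|)^2$ in (2.2). This loss is avoided by a variant of the 'twicing' device. Let $k$ be as in Theorem 3.2. Let $K$ be smooth with compact support, $\int K=1$, and $\int u^iK(u)\,du=0$ for integers $1\le i<s$. Put

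$$\delta_T=k_h+K_b-k_h*K_b,\qquad b^\sigma=T^{-1/2}(\log T)^{-5},\qquad h=b/\log T.\tag{4.1}$$

**Theorem 4.1.** *The estimator defined by (4.1) satisfies*

$$\limsup_{T\to\infty}\frac T{\log T}\sup_{Q\in\mathcal C_s(B,L)}E_Q(\hat f_T(x)-f_Q(x))^2\le\frac B\sigma.$$

**Proof.** Let $g=f-K_b*f$. By Taylor's theorem and (3.3),

$$\sup|g|\le C\min(b^s,\omega(b))=O(T^{-1/2}).$$

Since $f-\delta_T*f=g-k_h*g$, the bias is $O(T^{-1/2})$. Further,

$$\int|\delta_T-k_h|\le Ch/b\to0,\qquad \sup|\delta_T|\le C/h.\tag{4.2}$$

Hence (2.2) with $\gamma=h$ gives $T\operatorname{Var}\hat f_T(x)\le(2B+o(1))\log(1/h)$, uniformly over the class. The result follows since $2\log(1/h)\sim\sigma^{-1}\log T$. □

The main result of this section determines the risk in a small neighbourhood of a given process.

**Theorem 4.2.** *Let $P$ be the law of a process with a normal component of order $H$, and suppose that $P\in\mathcal C_s(B',L')$ for some $B'<B$, $L'<L$. For $\varepsilon>0$ let $\mathcal N_\varepsilon$ consist of those $Q\in\mathcal C_s(B,L)$ for which $|dQ/dP-1|\le\varepsilon$ on the $\sigma$-field generated by $\{X_t;\ 0\le t\le1\}$. Then*

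$$\frac p\sigma\le\liminf_{T\to\infty}\frac{T\mathcal R_T(\mathcal N_\varepsilon)}{\log T}\le\limsup_{T\to\infty}\frac{T\mathcal R_T(\mathcal N_\varepsilon)}{\log T}\le(1+\varepsilon)\frac p\sigma.$$

**Proof.** For the upper bound use (4.1), whose bias has been dealt with. For $Q\in\mathcal N_\varepsilon$, lags greater than $1$ are controlled by (i), so that

$$T\operatorname{Var}_Q\hat f_T(x)\le2(1+\varepsilon)\int_0^1E_P|\delta_T(x-X_0)\delta_T(x-X_t)|\,dt+C.$$

By (4.2) the range $t\le h$ contributes $O(1)$. For $t>h$, replacing $\delta_T$ by $k_h$ changes the integrand by at most $Ch/(bt)$, by (2.3) and (4.2). Lemma 2.2 now shows that the integral is $(p+o(1))\log(1/h)$, which proves the upper bound.

For the lower bound we reweight the paths according to the time which they spend near $x$. This is done on randomly placed intervals, in order to preserve stationarity and mixing.

Let $\Pi$ be a Poisson process of intensity $\mu$, independent of $(Y,Z)$. Call the intervals between its consecutive points *cells*. A cell $[a_1,a_2)$ is *active* if $2m<a_2-a_1\le R$, and its *core* is then $J=[a_1+m,a_2-m]$. Let $q$ be the probability that $0$ lies in a core. We can make $q$ as close to $1$ as we please by taking $\mu$ small and then $R$ large. These two constants are now fixed.

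For the rest of the proof let

$$k(u)=\frac1{\pi(1+u^2)},\qquad h^\sigma=T^{-1/2}(\log T)^2,\qquad M=\frac{T^{1/2}}{\log T},\qquad \chi(u)=M(1-e^{-u/M}).$$

For large $T$ we have $h^{-\rho}\le M$. For $u\ge0$,

$$0\le\chi(u)\le\min(u,M),\qquad \chi(u)\ge u-u^2/(2M).$$

For each core put

$$S_J=\int_Jk_h(x-X_t)\,dt,\qquad \xi_J=\chi(S_J)-E[\chi(S_J)\mid Y,\Pi].$$

If $|\theta|\le T^{-1/2}$, then $|\theta\xi_J|\le\varepsilon_T\equiv1/\log T$. For a bounded set $A$ of times let

$$\Lambda_A=\prod(1+\theta\xi_J),$$

the product being over the active cells which meet $A$.

Given $(Y,\Pi)$, the $\xi_J$ are independent with zero means. The core of a cell not meeting $A$ is at distance at least $m$ from $A$ and from all other cores. Hence the formulae $E_\theta F=E[F\Lambda_A]$, for functions $F$ of $Y$, $\Pi$ and $\{Z_t;\ t\in A\}$, are consistent as $A$ varies. They define a probability law, which is stationary because the construction commutes with time shifts, and under which the law of $(Y,\Pi)$ is unchanged. Let $Q_\theta$ be the resulting law of $X$, and $f^\theta$ its marginal density. Two properties of this family are needed.

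**Lemma 4.3.** *We have $f^\theta=f+\theta D$, where*

$$\sup|D^{(j)}|\le C_jh^{-j}\log(1/h)\quad(j\ge0),\qquad \liminf_{T\to\infty}\frac{D(x)}{\log(1/h)}\ge2qp.$$

**Proof.** Only the cell containing $0$ enters $\Lambda_{\{0\}}$. If it is active, let $J\subset[-R,R]$ be its core. Write $Z_t=r(t)Z_0+W_t$, with $W$ independent of $Z_0$. When $X_0=y$, the variable $S_J$ equals

$$S(y)=\int_Jk_h\big(x-Y_t-W_t-r(t)(y-Y_0)\big)\,dt.$$

Thus $f^\theta=f+\theta D$, where

$$D(y)=E\big[n(y-Y_0)\{\chi(S(y))-E[\chi(S_J)\mid Y,\Pi]\};\ \text{the cell is active}\big].\tag{4.3}$$

The centring term lies between $0$ and $R\sup n$.

Since $|k^{(j)}|\le C_jk$ and $|r|\le1$, we have $|S^{(j)}(y)|\le C_jh^{-j}S(y)$. Also $u^i|\chi^{(i)}(u)|\le C_iu$, uniformly in $M$. By the chain rule, the $j$th derivative of $\chi(S(y))$ is at most $C_jh^{-j}S(y)$ in modulus. The first assertion now follows from Leibniz' rule and the first bound of Lemma 2.3.

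For the second, use $\chi(u)\ge u-u^2/(2M)$ in (4.3), together with the second bound of Lemma 2.3. With $G$ as in Lemma 2.2 for $h'=0$, and $J$ empty if the cell is not active, this gives

$$D(x)\ge E\int_JG(t)\,dt-Ch^{-\rho}/M-C.$$

When $0$ is interior to $J$, the integral is asymptotic to $2n_*(x-Y_0,-Y_0')\log(1/h)$. Since $\Pi$ is independent of $Y$, Fatou's lemma completes the proof. □

**Lemma 4.4.** *For large $T$, $Q_\theta\in\mathcal N_\varepsilon$ for all $|\theta|\le T^{-1/2}$.*

**Proof.** If $A$ is $[0,1]$ or a set of two points, at most two active cells meet $A$, so that $|\Lambda_A-1|\le3\varepsilon_T$. This gives the required bound on $dQ_\theta/dP$. It also gives (ii), since by Jensen's inequality the expectation there is at most $(1+3\varepsilon_T)2^{L'/L}$. By Lemma 4.3 and interpolation between integer orders,

$$\|\theta D\|_s\le CT^{-1/2}h^{-s}\log(1/h)\le C/\log T,$$

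which gives (iii).

For (i), write $g_t^\theta(y,z)=f_t^\theta(y,z)-f^\theta(y)f^\theta(z)$. The bound on $\Lambda_A$ and (2.3) give

$$|g_t^\theta-g_t^0|\le C\varepsilon_T/\min(t,1).$$

For large lags, let $F_t^\theta(y)$ be the conditional density of $X_t$ given $Y$ under the reweighted law. It depends only on the restriction of $Y$ to $[t-R,t+R]$, and differs from $n(y-Y_t)$ by at most $\varepsilon_T\sup n$. If $t>2R+m$, then $\Lambda_{\{0,t\}}=\Lambda_{\{0\}}\Lambda_{\{t\}}$. Moreover the pairs $(X_0,\Lambda_{\{0\}})$ and $(X_t,\Lambda_{\{t\}})$ are independent given $Y$, since they involve $\Pi$ and $Z$ only on $[-R,R]$ and $[t-R,t+R]$ respectively. Hence

$$g_t^\theta(y,z)=\operatorname{Cov}(F_0^\theta(y),F_t^\theta(z)).$$

The covariance inequality for bounded variables under strong mixing gives $|g_t^\theta-g_t^0|\le C\varepsilon_T\alpha(t-2R)$. On integrating, the dependence index function of $Q_\theta$ exceeds that of $P$ by at most $C\varepsilon_T(1+\log(1/\gamma))$. Since $B'<B$ and $L'<L$, (i) follows. □

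To finish the proof of the theorem, regard $\Lambda_{[0,T]}$ as a family of probability densities indexed by $\theta$. Every estimator has under this family the same distribution as under $Q_\theta$. By conditional independence, the Fisher information is

$$I(\theta)=E\sum_J\frac{\xi_J^2}{1+\theta\xi_J}\le(1-\varepsilon_T)^{-1}E\sum_JS_J^2,$$

where the sums are over the active cells meeting $[0,T]$. Lemma 2.2 with $h'=h$ gives

$$E[S_J^2\mid\Pi]\le|J|\int_{-R}^REG(t)\,dt=|J|(2p+o(1))\log(1/h).$$

Since $\sum|J|\le T+2R$, it follows that $\sup_\theta I(\theta)\le(2p+o(1))T\log(1/h)$.

The van Trees inequality [11], with the squared cosine prior on $|\theta|\le T^{-1/2}$, states that any estimator of $f(x)+\theta D(x)$ has maximal mean square error at least $D(x)^2/(\sup I+\pi^2T)$. By Lemmas 4.3 and 4.4,

$$\mathcal R_T(\mathcal N_\varepsilon)\ge(q^2-o(1))\,2p\log(1/h)/T.$$

Since $2\log(1/h)\sim\sigma^{-1}\log T$ and $q$ is arbitrarily close to $1$, the lower bound follows. □

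**Corollary 4.5.** *Given $B,H,s$, there is an $L_0$ such that for every $L>L_0$,*

$$\mathcal R_T(\mathcal C_s(B,L))\sim\frac B{\max(s,\rho)}\,\frac{\log T}T.$$

**Proof.** Let $Z$ satisfy (b) with unit variance, and put $\lambda_2=\operatorname{Var}Z_0'$. Then $1-r^2(t)=\lambda_2t^2(1+O(|t|^{2H}))$ as $t\to0$. The process $X_t=x+Z_{at}$ has $p=(2\pi a\lambda_2^{1/2})^{-1}$, and

$$f_t\le(2\pi)^{-1}(1-r^2(at))^{-1/2}\le p/t+Ct^{2H-1},\qquad 0<t\le1.$$

Hence $X\in\mathcal C_s(p,L_0)$, with one $L_0$ for all $a$ such that $B/2\le p<B$. Apply Theorem 4.2, let $p\uparrow B$, and combine with Theorem 4.1. □

Thus the bound (2.2) of [8], with a suitable smoothing function, gives the exact minimax constant. The corollary also shows that $\rho$ is the best exponent in (3.3) when $L>L_0$. Indeed, if $\|f\|_s$ were bounded over $\mathcal C_0(B,L)$ for some $s>\rho$, Theorem 4.1 would give the constant $B/s<B/\rho$ for that class.

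For $s=0$ the local constant is $p(1+H)/H$. It equals $2p$ when $H=1$, equals $3p$ for the damped oscillator, and is unbounded as $H\to0$ with $p$ fixed. In the comparison made in [8], irregular paths carry more information than differentiable ones. Among differentiable processes the ordering is reversed, and a rougher derivative makes the problem harder.

Even analyticity of $f$ does not restore the rate $1/T$.

**Theorem 4.6.** *Fix $a>0$, and replace (iii) by the condition that $f$ extend to an analytic function bounded by $L$ on the strip $|\operatorname{Im}y|<a$. Then Theorem 4.2 and Corollary 4.5 hold with $\sigma^{-1}\log T$ replaced by $2\log\log T$ (and $L_0$ depending on $B,H,a$).*

**Proof.** For the upper bounds, let $K$ have a smooth, even, compactly supported Fourier transform equal to $1$ on $[-2,2]$. In (4.1) take $b=a/\log T$ and $h=b/\log\log T$. By a classical approximation theorem [1, Chapter V], $f$ is uniformly within $CLe^{-a/b}$ of a bounded entire function of exponential type at most $1/b$. Convolution with $K_b$ leaves such a function unchanged, so the bias is $O(1/T)$. The variance calculations used only (4.2), which still holds, and now $\log(1/h)\sim\log\log T$.

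For the lower bounds take $k(u)=(1-\cos u)/(\pi u^2)$ and $h=4a/\log T$. Since $|k(z)|\le Ce^{|\operatorname{Im}z|}$, the function $S(y)$ is analytic on the strip, and for large $T$

$$|S(y)|\le CT^{1/4}\log T\le M.$$

Hence $|\chi(S(y))|\le2|S(y)|$. Since $n$ is bounded on the strip, (4.3) shows that $\theta D$ is analytic there and is $O(T^{-1/4}\log T)$. This replaces the derivative bounds of Lemma 4.3. The rest of the argument used only that $k$ is a bounded probability density, $h\to0$, and $h^{-\rho}\le M$. □

## 5. Asymptotic normality

In this section $X$ has a normal component of order $H$, and $k$ is a continuous probability density with compact support. As $h\to0$,

$$T\operatorname{Cov}[\hat f_{T,h'}(x),\hat f_{T,h}(x)]=(2p+o(1))\log(1/h),\tag{5.1}$$

uniformly in $0<h'\le h$ and $T\ge1$. To see this, write the left side as

$$\int_{-T}^T(1-|t|/T)\operatorname{Cov}[k_{h'}(x-X_0),k_h(x-X_t)]\,dt.$$

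The range $|t|\ge1$ contributes $O(1)$ by (i). On $|t|<1$ the product of the means and the term $|t|/T$ each contribute $O(1)$, and Lemma 2.2 applies to what remains.

Since $\hat f_{T,h}(x)$ is bounded for fixed $h>0$, Theorem 3.2 allows us to let $h'\to0$ in (5.1). If $\hat f_{T,0}(x)$ had finite variance, the Schwarz inequality would then give $T\operatorname{Var}\hat f_{T,0}(x)\ge(2p+o(1))\log(1/h)$ as $h\to0$. Hence the local time estimator has infinite variance for every $T\ge1$.

The variance of $\hat f_{T,h}(x)$ therefore grows without bound as the bandwidth decreases. The next result shows that the spread of its distribution stops growing at $h=T^{-1/(2\rho)}$.

**Theorem 5.1.** *Let $X$ have a normal component of order $H$, and let $h=h_T\ge0$ tend to zero in any manner. Put*

$$v_T=p\,\min\{2\log(1/h),\ \rho^{-1}\log T\},$$

*where $\log(1/0)=\infty$. Then*

$$(T/v_T)^{1/2}\big(\hat f_{T,h}(x)-E\hat f_{T,h}(x)\big)$$

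*converges in distribution to the standard normal law. In particular,*

$$(T/\log T)^{1/2}\big(\hat f_{T,0}(x)-f(x)\big)\xrightarrow{d}N\big(0,\ p(1+H)/H\big).$$

**Proof.** Let $h_1=T^{-1/(2\rho)}$. By passing to subsequences we may assume that either $h\ge h_1$ for all $T$, or $h<h_1$ for all $T$.

Suppose first that $h\ge h_1$, so that $v_T=2p\log(1/h)$. Write $T\hat f_{T,h}(x)=\sum_jS_j$, where $S_j$ is the integral of $k_h(x-X_t)$ over $[j-1,j]\cap[0,T]$. The conditional mean of this sum given $Y$ is $\int_0^T(k_h*n)(x-Y_t)\,dt$. Its variance is $O(T)$ by (a), which is negligible compared with $Tv_T$.

Let $\Delta_T$ be the conditional variance of the sum, and let $G_t$ denote the function $G$ of Lemma 2.2 with $h'=h$ and the time origin moved to $t$. Then

$$\Delta_T=2\int_0^T\int_0^{\min(m,T-t)}G_t(u)\,du\,dt+O(T).$$

By that lemma and stationarity,

$$\frac{\Delta_T}{T\log(1/h)}-\frac2T\int_0^Tn_*(x-Y_t,-Y_t')\,dt\to0\quad\text{in }L_1.$$

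Since $Y$ is strongly mixing, the ergodic theorem gives $\Delta_T/(Tv_T)\to1$ in probability.

Given $Y$, the $S_j$ are $(m+1)$-dependent, and $E[S_j^3\mid Y]\le Ch^{-\rho}\le CT^{1/2}$ by Lemma 2.3. For a standardized sum of $(m+1)$-dependent variables, the uniform distance of the distribution function from the normal is at most a constant, depending on $m$, times the sum of the third absolute moments of the standardized terms [9, Theorem 2.6]. Conditionally on $Y$, this distance is therefore at most $C(T/\Delta_T)^{3/2}$, which tends to zero in probability. This proves the result in the first case.

Now suppose that $h<h_1$, so that $v_T=2p\log(1/h_1)$. Put

$$h_2=\max\{h,\ (T^{-1/2}(\log T)^{-5})^{1/\rho}\}.$$

Theorem 3.2 gives $E|\hat f_{T,h}(x)-\hat f_{T,h_2}(x)|=O(T^{-1/2})$. Since $\log h_2\sim\log h_1$, three applications of (5.1) give

$$T\operatorname{Var}[\hat f_{T,h_2}(x)-\hat f_{T,h_1}(x)]=o(\log T).$$

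After centring and scaling, $\hat f_{T,h}(x)$ therefore has the same limit as $\hat f_{T,h_1}(x)$, to which the first case applies. The final statement follows since $\hat f_{T,0}(x)$ is unbiased. □

In [8, Theorem 5.5] the estimator is normalized by its standard deviation. For the present processes and bandwidths $0<h\to0$, (5.1) and Theorem 5.1 show that this normalization gives a standard normal limit if and only if

$$\limsup_{T\to\infty}\frac{\log(1/h)}{\log T}\le\frac{1+H}{2H}.$$

For smaller bandwidths the variance overstates the spread of the estimator. In the extreme case $h=0$ no bandwidth and no knowledge of $H$ are needed to compute the estimator. Its limiting variance is nevertheless $p/\rho$, the local minimax constant of Theorem 4.2 for all $s\le\rho$.
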